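# Beyond Close Comparison Groups: Necessary and Sufficient Conditions for Identification-Strategy-Robust Causal Inference with Panel Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when panel data identify the average treatment effect on the treated (ATT) if the researcher does not know which of several identification strategies is correct. Callaway, Dyal, Sant'Anna, and Tsyawo (2025) show that this is possible for difference-in-differences, change-in-changes, and lagged outcome unconfoundedness when some comparison group has exactly the treated group's pre-treatment outcome distribution. We replace their requirement with a weaker one that is necessary and sufficient, and we derive the minimax estimation rate whether or not it holds. We then show that robustness need not involve any similarity between groups. If parallel trends is taken to hold on every outcome scale, three suitable comparison groups deliver robustness to all three strategies for every treated distribution that overlaps with them. For change-in-changes and lagged outcome unconfoundedness, two are enough. For that pair, we give a closed-form estimand and an estimator that is uniformly asymptotically equivalent to one that knows which strategy is correct.

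## 1 Introduction

A researcher with pre- and post-treatment data can build a counterfactual using difference-in-differences (DiD), change-in-changes (CiC), or lagged outcome unconfoundedness (LOU). The three usually give different answers, and the research design rarely says which to trust. Theorem 1 of Callaway, Dyal, Sant'Anna, and Tsyawo (2025), henceforth CDST, offers a way around the choice. If there is a *close comparison group*, one whose pre-treatment outcome distribution equals the treated group's, then a difference in post-treatment means recovers the ATT under any of the three. Exact equality of distributions is demanding, however, and their theorem is silent when it fails.

In this paper, we characterize all pre-treatment designs that allow this kind of robustness. The answer depends on two functions of the pre-treatment outcome. The first, $r$, is the density of the treated group relative to the pooled comparison groups. The second, $\pi$, lists the probabilities that an untreated unit with that outcome belongs to each comparison group; its mean is $p$. Write DiD\* for parallel trends that holds on every outcome scale.

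| At least one of these holds | Condition on the design | Status |
|---|---|---|
| DiD, CiC, LOU | $r$ is proportional to a coordinate of $\pi$ | sufficient (CDST) |
| DiD, CiC, LOU | $r$ is linear in $\pi$ | necessary and sufficient |
| DiD\*, CiC, LOU | $r-1$ is positively homogeneous in $\pi-p$ | sufficient; necessary if $r>0$ |
| CiC, LOU | $r$ is any function of $\pi$ | necessary and sufficient |

The last two conditions can hold whatever the treated group looks like. The intuition is simplest for CiC and LOU. Under CiC, each group keeps its position in the pooled outcome distribution. Under LOU, any reshuffling of ranks pulls the groups toward each other. With two comparison groups ordered by likelihood ratio, both descriptions fit the data only if no unit changes rank, and then they predict the same counterfactual.

We also study estimation. When DiD is among the candidates, we give finite-sample upper and lower bounds on the risk that match in order for every design. For CiC and LOU, we show that choosing the strategy from the data has no first-order cost, uniformly over a class of data generating processes. Finally, we extend the characterization to interactive fixed effects and latent unconfoundedness, the two strategies for which the conclusion of CDST's Theorem 1 can fail.

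### Related Work

CDST is the closest paper. Sun, Xie, and Zhang (2025) identify the ATT under either parallel trends or a synthetic control condition. Ding and Li (2019) give conditions under which the DiD and LOU estimands bracket the effect, and Park and Sasaki (2026) choose among related estimands by minimax regret. García Meixide and Ríos Insua (2026) review inference when only some candidate strategies are valid, including unions of confidence intervals and the diagnostic-based weights of Bhattacharya, Ocelli, and Westling. The use of a second control group as a diagnostic is studied by Rosenbaum (1987). To our knowledge, earlier work does not determine when the comparison groups are guaranteed to resolve every disagreement among DiD, CiC, and LOU.

Matching the treated distribution by a mixture of comparison distributions is a known idea in the synthetic control literature (Shi et al. 2022; Gunsilius 2023). The sufficiency halves of Theorem 1(i) and Proposition 2 apply that idea; what we add there is necessity among all estimands. The estimator in Section 5.1 is a signed, penalized version of the Wasserstein estimator of Nazaret, Shi, and Blei (2023), and its analysis follows the approach of Donoho (1994) and Armstrong and Kolesár (2021). Hoshino and Nakano (2026) study DiD inference after a control is selected by pre-treatment fit.

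Athey and Imbens (2006) observe that CiC and LOU agree when ranks are constant over time. Our main tool, Lemma 1, is a version of classical results on equivalent experiments (Blackwell 1953) and on functions fixed by contractions of $L^1$ (Douglas 1965; Wulbert 1968; Berens and Lorentz 1974). We prove the version we need.

## 2 Setup

### 2.1 Notation and Assumptions

We use the setting of CDST. Group $G=1$ is first treated in period $t^*$, and the $J$ groups in $\bar{\mathcal G}=\{2,\dots,J+1\}$ are untreated. Let $Z=(Z_1,\dots,Z_{t^*-1})'$ collect the pre-treatment outcomes, and let $X=Z_{t^*-1}$. The potential outcomes in period $t^*$ are $Y(0)$ and $Y(1)$. The target parameter is
$$\mathrm{ATT}=\mathbb E[Y(1)-Y(0)\mid G=1].$$

**Assumption 1 (Data).** We observe $(G,Z,Y)$, where $Y=Y(1)$ if $G=1$ and $Y=Y(0)$ otherwise. There is no anticipation, and each group has positive probability. In each group, each outcome has a finite mean and a continuous marginal distribution.

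Let $F_g$ and $H_g$ be the distributions of $X$ and $Y(0)$ in group $g$. We use the same symbol for a distribution and its cdf. A bar denotes conditioning on $G\ne1$, as in $\bar F$, $\bar H$, and $\bar{\mathbb E}$.

**Assumption 2 (Overlap).** $F_1$ has a density $r$ with respect to $\bar F$.

For $g\in\bar{\mathcal G}$, define
$$p_g=\mathrm P(G=g\mid G\neq1),\qquad \pi_g(x)=\mathrm P(G=g\mid X=x,G\ne1),$$
so that $dF_g=(\pi_g/p_g)\,d\bar F$. The vectors $p$ and $\pi$ collect these probabilities. Equalities between functions of $x$ are understood $\bar F$-almost everywhere.

The *pooled ranks* are $U=\bar F(X)$ and $V=\bar H(Y)$. Both are uniform among untreated units. Since $X=\bar F^{-1}(U)$ almost surely, we also treat $r$ and $\pi$ as functions of $U$. Let $Q$ be the quantile function of $\bar H$, and let $m(u)=\bar{\mathbb E}[Y\mid U=u]$.

### 2.2 Identification Strategies

As in CDST, each strategy is imposed on all groups.

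- **DiD.** $\mathbb E[Y(0)-X\mid G=g]$ does not depend on $g$.
- **CiC.** There is a nondecreasing, possibly extended-valued, map $T$ such that $Y(0)$ and $T(X)$ have the same distribution in every group.
- **LOU.** $Y(0)$ is independent of $G$ given $X$.
- **DiD\*.** $H_g-F_g$ does not depend on $g$.

When the groups have a common support, CiC is Assumption CiC-1 of CDST, read almost everywhere. DiD\* is the condition under which parallel trends holds for every strictly monotone transformation of the outcome (Roth and Sant'Anna 2023).

### 2.3 Robust Designs

A *structure* is a distribution of $(G,Z,Y(0),Y(1))$ that satisfies Assumption 1. Its *design* is the distribution of $(G,Z)$.

**Definition.** A design is *robust* to a set of strategies if a single function of the distribution of $(G,Z,Y)$ equals the ATT in every structure that has this design and satisfies at least one of the strategies.

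The function is unrestricted. It may be nonlinear, reweight individual units, or use post-treatment specification tests. Thus robustness fails exactly when two such structures have the same observed distribution and different ATTs. CDST prove that a design is robust to {DiD, CiC, LOU} if $\mathcal G^*=\{g\in\bar{\mathcal G}:F_g=F_1\}$ is non-empty.

## 3 Robust Identification without Close Comparison Groups

This section contains the main result. Call $\rho:\mathbb R^J\to\mathbb R$ *positively homogeneous* if $\rho(cv)=c\rho(v)$ for all $c\ge0$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold.*

*(i) The design is robust to {DiD, CiC, LOU} if and only if $r$ is a linear function of $\pi$, or equivalently,*
$$F_1=\sum_{g\in\bar{\mathcal G}}w_gF_g\quad\text{for some }w\in\mathbb R^J.\tag{1}$$
*In that case, the ATT equals*
$$\tau_w=\mathbb E[Y\mid G=1]-\sum_{g\in\bar{\mathcal G}}w_g\,\mathbb E[Y\mid G=g].$$
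*Condition (1) is also necessary for robustness to {DiD, CiC} and to {DiD, LOU}.*

*(ii) The design is robust to {DiD\*, CiC, LOU} if $r-1=\rho(\pi-p)$ for a positively homogeneous Borel function $\rho$. When $r>0$, this condition is also necessary.*

*(iii) The design is robust to {CiC, LOU} if and only if $r=\rho(\pi)$ for a Borel function $\rho$.*

*Under the conditions in (ii) and (iii), the whole counterfactual distribution $H_1$ is identified under the respective sets of strategies.*

The proof is in Appendix A. Part (i) contains the positive statement in CDST's Theorem 1: keep only the groups $\{1\}\cup\mathcal G^*$, and (1) holds for any weights that sum to one. The condition in (i) implies the one in (ii), which implies the one in (iii). When $J=1$, all three reduce to $r=1$, so a close comparison group is necessary. With more groups, it is not.

**Example 3.1 (Extrapolation).** Let $F_g$ have density $1+\beta_g(2x-1)$ on $[0,1]$, with $(\beta_1,\beta_2,\beta_3)=(1/2,0,1/4)$. No comparison group, and no convex combination of them, matches even the treated mean. Still, (1) holds with $w=(-1,2)$.

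**Example 3.2 (No restriction on the treated group).** Let the comparison groups be $F_g=\mathcal N(a_g,1)$ with distinct means, and let $F_1$ be any distribution with a Lebesgue density and a finite mean. The condition in (iii) holds if $J\ge2$, and the condition in (ii) holds if $J\ge3$. Appendix A verifies both claims. In contrast, if $F_1=\mathcal N(a_1,1)$ with yet another mean, then (1) fails for every $J$, because these densities are linearly independent.

**Remark 3.1 (Ordinary parallel trends).** Suppose that the condition in (iii) holds and that at least one of DiD, CiC, and LOU is correct. The identified set for the ATT then has at most two points. It has exactly one if two comparison groups have different mean trends, since DiD is then refuted.

## 4 A Doubly Robust Estimand

In the leading case of Theorem 1(iii), the ATT has a closed form. The usual estimands, which we assume to be finite, are
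$$\tau_{\rm CiC}=\mathbb E[Y-Q(U)\mid G=1],\qquad \tau_{\rm LOU}=\mathbb E[Y-m(U)\mid G=1].$$

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold and that $c'\pi(u)$ is strictly increasing for some $c\in\mathbb R^J$. With the convention $0/0=0$, define*
$$\gamma=\frac{\bar{\mathbb E}[c_G\,(U-V)]}{\bar{\mathbb E}[c'\pi(U)\,(U-V)]}.$$
*If either CiC or LOU holds, then*
$$\mathrm{ATT}=(1-\gamma)\,\tau_{\rm CiC}+\gamma\,\tau_{\rm LOU}.$$

The hypothesis holds for two comparison groups with a strictly monotone likelihood ratio. Take $c_G$ to be the indicator of the higher group. Then $\gamma$ is the observed fall in that group's mean rank, divided by the fall that regression to the mean would predict.

## 5 Estimation and Inference

### 5.1 Difference-in-Differences, Change-in-Changes, or Lagged Outcomes

The inference results of CDST are pointwise and require an exactly close comparison group. The result here holds in finite samples and does not require (1) or overlap.

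**Assumption 3.** The data are independent random samples of size $n_g$ from each group. For a known $L\ge2$, we have $X\in[0,1]$ and $Y(0),Y(1)\in[0,L]$. At least one of the following holds: DiD; CiC with $T$ being $L$-Lipschitz; or LOU with $x\mapsto\mathbb E[Y(0)\mid X=x]$ being $L$-Lipschitz.

For $w\in\mathbb R^J$ with $\sum_gw_g=1$, define
$$\delta(w)=\int_0^1\Big|F_1-\sum_{g\in\bar{\mathcal G}}w_gF_g\Big|\,dx,\qquad N(w)=\frac1{\sqrt{n_1}}+\sum_{g\in\bar{\mathcal G}}\frac{|w_g|}{\sqrt{n_g}},\qquad \omega=\min_w\{\delta(w)+N(w)\}.$$
Let $\hat\delta$ be the version of $\delta$ based on empirical cdfs. Let $\hat w$ minimize $\hat\delta+N$, which is a linear program, and let $\hat\tau$ be the sample analog of $\tau_{\hat w}$. Put $z_\alpha=\sqrt{\tfrac12\log(4(J+1)/\alpha)}$.

**Theorem 2.** *Fix a design and group sizes, and consider all structures with that design that satisfy Assumption 3.*

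*(i) For a universal constant $C$, we have $\mathbb E|\hat\tau-\mathrm{ATT}|\le CL\log(J+1)\,\omega$. The interval*
$$\hat\tau\pm L\{\hat\delta(\hat w)+2z_\alpha N(\hat w)\}$$
*has coverage at least $1-\alpha$ and expected length at most $C_{J,\alpha}L\omega$.*

*(ii) Every estimator, even one that knows the design, has worst-case mean absolute error at least $\omega/(60\sqrt{J+1})$. For $\alpha\le1/4$, every interval with coverage at least $1-\alpha$ in all these structures has worst-case expected length at least $\omega/(72\sqrt{J+1})$.*

For fixed $J$ and $L$, the minimax rate is therefore $\omega$. For a fixed design with proportional group sizes, it is the parametric rate if (1) holds, and it is bounded away from zero otherwise.

### 5.2 Change-in-Changes or Lagged Outcomes

Now suppose that we have independent random samples of $n_1$ treated units and $n$ untreated units, with $n_1/n$ tending to a limit in $(0,\infty)$.

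**Assumption 4.** For fixed constants $\kappa,L>0$ and a fixed vector of polynomials $s:[0,1]\to\mathbb R^J$ with derivative $\dot s$:

(i) $\int_u^v\{\pi(t)-\pi(u)\}'\dot s(t)\,dt\ge\kappa(v-u)^2$ for all $u,v\in[0,1]$.

(ii) $r(u)$ and $Q(u)$ are $L$-Lipschitz, $|Y|\le L$, and $\mathbb E[\mathrm{Var}(Y\mid X,G)\mid G=1]\ge1/L$.

(iii) Either CiC holds, or LOU holds and $m$ is $L$-Lipschitz.

The estimator does not use $\kappa$, $L$, or $s$. Part (i) concerns only the comparison groups. It holds with $s(t)=ct$ if some $c'\pi(u)$ has slope bounded below by a positive constant. It also holds for some $s$ and $\kappa$ if $\pi$ is a one-to-one $C^1$ curve on $[0,1]$ with nonvanishing derivative (Appendix A.2). When $J\ge4$, such curves are open and dense among $C^1$ curves in the interior of the simplex, by Whitney's embedding theorem (Hirsch 1976, Chapter 2).

*Two estimators.* Label the untreated units so that $X_1<\dots<X_n$, and let $Y_{(1)}<\dots<Y_{(n)}$ be their sorted outcomes. Divide them into consecutive blocks of between $b$ and $2b$ units, where $b=\lceil n^{1/4}\rceil$. Cutting the line at the largest $X_i$ of each block but the last assigns every treated unit to a block. Let $\hat r_i$ be the share of treated units in the block of unit $i$, divided by the share of untreated units in it. With $\bar Y^{\rm tr}$ the treated sample mean, define
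$$\hat\tau_{\rm LOU}=\bar Y^{\rm tr}-\frac1n\sum_i\hat r_iY_i,\qquad \hat\tau_{\rm CiC}=\bar Y^{\rm tr}-\frac1n\sum_i\hat r_iY_{(i)}.$$
These are the subclassification estimator and a blocked version of the Athey–Imbens estimator.

*Standard errors.* Let $\hat m_{\rm LOU}(x)$ and $\hat m_{\rm CiC}(x)$ be the averages of $Y_i$ and of $Y_{(i)}$ over the block containing $x$. Set $\hat\Psi(Y_{(k)})=\sum_{l<k}\hat r_l(Y_{(l+1)}-Y_{(l)})$ and
$$\hat e_{{\rm LOU},i}=\hat r_i\{Y_i-\hat m_{\rm LOU}(X_i)\},\qquad \hat e_{{\rm CiC},i}=\hat\Psi(Y_i)-\hat\Psi(Y_{(i)}).$$
For each strategy $a$, let $\hat\sigma_a^2=\hat v_a/n_1+n^{-2}\sum_i\hat e_{a,i}^2$, where $\hat v_a$ is the treated sample variance of $Y-\hat m_a(X)$.

*Choice of strategy.* Let $\hat U_i$ and $\hat V_i$ be the ranks of $X_i$ and $Y_i$ among untreated units, divided by $n$. Define
$$\hat D=\frac1n\sum_i(\hat U_i-\hat V_i)^2,\qquad \hat\Lambda=\sum_{g\in\bar{\mathcal G}}\sum_{k\ge1}\frac1{k!}\Big|\frac1n\sum_i\mathbf 1\{G_i=g\}(\hat U_i^k-\hat V_i^k)\Big|.$$
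The first statistic measures how far individuals move, and the second how far groups move. Choose $\hat a=\mathrm{LOU}$ if $\hat\Lambda>\hat D^{3/4}n^{-1/4}$, and $\hat a=\mathrm{CiC}$ otherwise.

**Theorem 3.** *Take any sequence of structures satisfying Assumptions 1, 2, and 4, and let $a_n$ be a strategy for which Assumption 4(iii) holds. Then*
$$\sqrt n\,(\hat\tau_{\hat a}-\hat\tau_{a_n})\xrightarrow{p}0\qquad\text{and}\qquad \frac{\hat\tau_{\hat a}-\mathrm{ATT}}{\hat\sigma_{\hat a}}\xrightarrow{d}\mathcal N(0,1).$$

Because the sequence is arbitrary, the ordinary confidence interval for the selected strategy is uniformly asymptotically valid. Model selection usually destroys this property (Leeb and Pötscher 2005). To see why it survives here, let $D=\bar{\mathbb E}(U-V)^2$. If $nD\to\infty$, the rule finds the correct strategy. If $nD$ is bounded, the rule may err, but the two estimators then differ by $o_p(n^{-1/2})$.

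## 6 Extensions

We now add the two remaining strategies in CDST's Theorem 1.

- **Interactive fixed effects (IFE).** The untreated outcome in each period $t\le t^*$ is $\theta_t+\eta+\lambda'f_t+e_t$, with $\mathbb E[e_t\mid G]=0$ and $(\eta,\lambda)$ integrable. The number of factors is finite but unknown. As in CDST's rank condition, $(1,f_{t^*}')$ is a linear combination of $\{(1,f_t'):t<t^*\}$.
- **Latent unconfoundedness (LU).** For some latent $\xi$, the vector $(Z,Y(0))$ is independent of $G$ given $\xi$, and distinct distributions of $\xi$ induce distinct distributions of $Z$.

The last requirement is a completeness condition of the kind used with proxy variables (Miao, Geng, and Tchetgen Tchetgen 2018). Let $F_g^Z$ and $\mu_g$ be the distribution and mean of $Z$ in group $g$.

**Proposition 2.** *Suppose that Assumption 1 holds.*

*(i) The design is robust to {DiD, CiC, LOU, IFE} if and only if some $w$ satisfies both (1) and $\mu_1=\sum_{g\in\bar{\mathcal G}}w_g\mu_g$.*

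*(ii) It is robust to {DiD, CiC, LOU, IFE, LU} if and only if $F_1^Z=\sum_{g\in\bar{\mathcal G}}w_gF_g^Z$ for some $w$.*

*In both cases, $\mathrm{ATT}=\tau_w$.*

**Remark 6.1 (Completeness).** For latent unconfoundedness, Proposition 1 of CDST assumes injectivity of the structural function in place of completeness. That is not enough. Take one pre-treatment period and $\xi\in\{-1,0,1\}$. Let $X\sim\mathcal N(\pm1,1)$ given $\xi=\pm1$, and let $X$ be an equal mixture of these two laws given $\xi=0$. Then $\mathbb E[X\mid\xi]=\xi$ is injective. Let $Y(0)$ be $\xi^2$ plus independent normal noise. A treated group split equally between $\xi=\pm1$ and a comparison group with $\xi=0$ have the same distribution of $X$, but their means of $Y(0)$ differ by one.

## 7 Conclusion

Close comparison groups are needed for robust identification when only one comparison group is available. With several, robustness to DiD, CiC, and LOU holds exactly when the treated distribution is a signed mixture of the comparison distributions. This remaining restriction comes from parallel trends on a single outcome scale. If that strategy is dropped or imposed on every scale, variation among the comparison groups can replace similarity to the treated group.

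These gains use the assumption that the correct strategy applies to all comparison groups included in the analysis. For Theorem 1(ii) and Proposition 2, we have established identification only.

## Appendix A Proofs

### A.1 Identification Proofs

For a Markov kernel $K$ on $\mathbb R$ and a finite signed measure $\nu$, write $\nu K=\int K(x,\cdot)\,\nu(dx)$. We say that $K$ *fixes* $\nu$ if $\nu K=\nu$. We write $f\mu$ for the measure with density $f$ relative to $\mu$, and $T_\#\nu$ for the image of $\nu$ under $T$. Vector norms are Euclidean.

**Lemma 1.** *Let $\mu$ be an atomless probability measure on $\mathbb R$, and let $d:\mathbb R\to\mathbb R^J$ and $f:\mathbb R\to\mathbb R$ be Borel and $\mu$-integrable.*

*(a) If $f=\rho(d)$ a.e. for a positively homogeneous Borel $\rho$, then every kernel that fixes all $d_g\mu$ also fixes $f\mu$.*

*(b) If there is no such $\rho$, then for any Borel $a:\mathbb R\to(0,1]$ there is a kernel $K$ that fixes all $d_g\mu$ and satisfies*
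$$\int f(x)\int(y-x)\,K(x,dy)\,\mu(dx)\ne0.\tag{2}$$
*It can be chosen so that its jumps are bounded, $K(x,\{x\})\ge1-a(x)$, and $\nu K$ is atomless for every probability $\nu\ll\mu$.*

**Proof.** Let $\lambda=|d|\mu$. Let $\sigma=d/|d|$ where $d\neq0$, and $\sigma=0$ elsewhere.

*(a)* Put $\Gamma(dx,dy)=\lambda(dx)K(x,dy)$. Since $K$ fixes each $d_g\mu=\sigma_g\lambda$, every bounded Borel $\psi:\mathbb R\to\mathbb R^J$ satisfies
$$\int\sigma(x)'\psi(y)\,d\Gamma=\int\sigma'\psi\,d\lambda.\tag{3}$$
For $\psi=\sigma$, the right side is the total mass of $\Gamma$. Because $|\sigma|\le1$, this forces $\sigma(x)=\sigma(y)$ $\Gamma$-a.e.

Suppose first that $\rho$ is bounded on the unit sphere. For bounded Borel $\phi$,
$$\int\phi\,d\big((f\mu)K\big)=\int\rho(\sigma(x))\phi(y)\,d\Gamma=\int\sigma(x)'\sigma(y)\,\rho(\sigma(y))\phi(y)\,d\Gamma=\int\phi f\,d\mu.$$
The first equality uses homogeneity, the second uses $\sigma(x)=\sigma(y)$, and the third uses (3) with $\psi=\sigma\rho(\sigma)\phi$. For general $\rho$, apply this to $\rho(v)\mathbf 1\{|\rho(v)|\le M|v|\}$ and let $M\to\infty$ by dominated convergence.

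*(b)* Suppose first that $\{d=0,f\ne0\}$ has positive measure. Let $K$ move each point $x$ of this set to $x+\operatorname{sgn}f(x)$ with probability $a(x)$, and otherwise stay put. This kernel has all the stated properties.

In the remaining case, $f=0$ a.e. on $\{d=0\}$. Then $\lambda\ne0$, and $h=f/|d|$ is not $\lambda$-a.e. a Borel function of $\sigma$, since such a function would extend homogeneously to a valid $\rho$. Rescale $d$ so that $\lambda$ is a probability. Draw $W\sim\lambda$, and draw $\tilde W$ independently from the conditional law of $W$ given $\sigma(W)$. The pair is exchangeable, $\sigma(W)=\sigma(\tilde W)$ a.s., and $h(W)\ne h(\tilde W)$ with positive probability. Hence, for some sign $\epsilon$ and some $M<\infty$, the symmetric set
$$A=\{(x,y):\epsilon\,(h(x)-h(y))(x-y)>0,\ |x-y|\le M\}$$
has positive probability. Put $\alpha(x,y)=\mathbf 1_A(x,y)\min\{a(x),a(y)\}$.

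When $d(x)\ne0$, let $K$ propose $y$ from the law of $\tilde W$ given $W=x$ and move there with probability $\alpha(x,y)$. In all other cases it stays at $x$. The measure $\lambda(dx)K(x,dy)$ is symmetric and concentrated on $\{\sigma(x)=\sigma(y)\}$. Therefore $K$ fixes $\lambda$ and each $\sigma_g\lambda=d_g\mu$. It follows also that $\nu K\ll\mu$ whenever $\nu\ll\mu$. By exchangeability, the integral in (2) is
$$\mathbb E[\alpha(W,\tilde W)h(W)(\tilde W-W)]=-\tfrac12\mathbb E[\alpha(W,\tilde W)\{h(W)-h(\tilde W)\}(W-\tilde W)]\ne0.\qquad\blacksquare$$

We use two further facts. First, under CiC, $T\circ\bar F^{-1}$ is a nondecreasing map that carries the uniform law to $\bar H$, so it equals $Q$ a.e. Since $\bar H$ is continuous,
$$T=Q\circ\bar F\quad\text{and}\quad\bar H\circ T=\bar F\qquad\bar F\text{-a.e.}\tag{4}$$
Second, a linear functional outside the span of finitely many others is nonzero at some point where all the others vanish. We call this the *separation fact*.

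In the counterexamples of this subsection, $(G,Z)$ follows the given design and $Y(1)$ is an independent standard normal variable.

**Proof of Theorem 1.**

*Part (i), sufficiency.* The equation $r=c'\pi$ is equivalent to (1) with $w_g=c_gp_g$. Each of the three strategies supplies a function $\phi$ such that $\mathbb E[Y(0)\mid G=g]=\int\phi\,dF_g$ for all $g$. Under DiD it is $x$ plus the common trend, under CiC it is $T$, and under LOU it is $\mathbb E[Y(0)\mid X=x]$. Integrating $\phi$ against (1) gives $\tau_w=\mathrm{ATT}$.

*Part (i), necessity.* Suppose that (1) fails. Smooth compactly supported functions determine finite signed measures, so the separation fact gives such a function $q$ with
$$\int q\,dF_g=0\quad(g\in\bar{\mathcal G}),\qquad\int q\,dF_1\ne0.$$
Rescale $q$ to be $\tfrac12$-Lipschitz. The structure with $Y(0)=X+q(X)$ in all groups satisfies both CiC and LOU. Replacing $Y(0)$ by $X$ in the treated group gives a structure that satisfies DiD. The two have the same observed distribution and different ATTs.

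For parts (ii) and (iii), each strategy alone determines $H_1$. It equals $F_1+\bar H-\bar F$ under DiD\*, $T_\#F_1$ under CiC, and $F_1K$ under LOU, where $K$ is the law of $Y$ given $X$ among untreated units. The last two are identified by (4) and overlap. For sufficiency, it is thus enough to show that any two of these formulas agree when both strategies are compatible with the same observed distribution.

*Part (iii), sufficiency.* Because $\pi$ takes values in the simplex, every Borel function of $\pi$ can be written as a positively homogeneous one. If CiC and LOU are both compatible with the data, then
$$F_gK=H_g=T_\#F_g\qquad(g\in\bar{\mathcal G}).$$
Let $R=\bar F^{-1}\circ\bar H$, set to zero where $\bar H\in\{0,1\}$. By (4), $R\circ T$ is the identity $\bar F$-a.e. Since $\bar H=T_\#\bar F$, the map $T\circ R$ is the identity $\bar H$-a.e.

The kernel that applies $K$ and then $R$ therefore fixes every $\pi_g\bar F=p_gF_g$. By Lemma 1(a), it fixes $r\bar F=F_1$; that is, $R_\#(F_1K)=F_1$. Since $F_1K\ll\bar FK=\bar H$, applying $T_\#$ gives $F_1K=T_\#F_1$.

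*Part (iii), necessity.* Apply Lemma 1(b) with $\mu=\bar F$, $d=\pi$, $f=r$, and $a=1$. Drawing $Y(0)$ from $K(X,\cdot)$ in all groups gives an LOU structure with $H_g=F_g$ for $g\in\bar{\mathcal G}$. Replacing $Y(0)$ by $X$ in the treated group gives a CiC structure with $T(x)=x$. The observed distributions agree, and the ATTs differ by (2).

*Part (ii), sufficiency.* The condition implies the one in (iii), so CiC and LOU agree whenever both are compatible with the data. Suppose that DiD\* and one of the other two are compatible. Let $K$ be the LOU kernel or the deterministic kernel of $T$, as appropriate. Then
$$(F_g-\bar F)K=H_g-\bar H=F_g-\bar F\qquad(g\in\bar{\mathcal G}),$$
where the second equality uses DiD\*. Thus $K$ fixes each $(\pi_g-p_g)\bar F=p_g(F_g-\bar F)$. By Lemma 1(a), it fixes $(r-1)\bar F=F_1-\bar F$. This says that $F_1K=F_1+\bar H-\bar F$, as required.

*Part (ii), necessity.* Apply Lemma 1(b) with $\mu=\bar F$, $d=\pi-p$, $f=r-1$, and $a=\min\{1,r\}$. Let $\nu=\bar FK-\bar F$. In the LOU structure generated by $K$, every comparison group has $H_g=F_g+\nu$. Moreover, $\nu\ge-a\bar F\ge-F_1$, so $F_1+\nu$ is an atomless probability measure with a finite mean. Drawing the treated group's $Y(0)$ from it gives a DiD\* structure with the same observed distribution. The two ATTs differ by (2). $\blacksquare$

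**Verification of Example 3.2.** A one-to-one Borel map from $\mathbb R$ to $\mathbb R^J$ has a Borel left inverse. If $J\ge2$, then $\pi$ is one-to-one, so $r$ is a Borel function of $\pi$.

If $J\ge3$, it suffices to show that $\pi-p$ never vanishes and that its direction is one-to-one. For then $(r-1)/|\pi-p|$ is a Borel function of that direction. Order three of the means as $a_2<a_3<a_4$, and let $\ell=(dF_3/dF_2,\,dF_4/dF_2)$. The map $\ell$ is one-to-one and traces the graph of $t\mapsto Ct^\beta$, where $C>0$ and $\beta=(a_4-a_2)/(a_3-a_2)>1$. By Jensen's inequality, $(1,1)=\int\ell\,dF_2$ lies strictly above this convex graph. Hence $\pi(x)\neq p$ for all $x$, and each ray from $(1,1)$ meets the graph at most once.

Now suppose that $\pi(x)-p=c\{\pi(y)-p\}$ with $c>0$. Divide coordinate $g$ by $p_g$, and subtract the equation for $g=2$ from those for $g=3,4$. This shows that $\ell(x)-(1,1)$ is a positive multiple of $\ell(y)-(1,1)$. Hence $x=y$. $\blacksquare$

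**Proof of Proposition 1.** The function $\Pi(u)=\int_0^uc'\pi(t)\,dt$ is strictly convex. Since $U$ and $V$ have the same law, the denominator of $\gamma$ equals
$$\bar{\mathbb E}\big[\Pi(V)-\Pi(U)-c'\pi(U)(V-U)\big].$$
This is positive unless $U=V$ a.s. If $U=V$ a.s., then $m=Q$, so $\tau_{\rm CiC}=\tau_{\rm LOU}=\mathrm{ATT}$.

Suppose that the denominator is positive. Under CiC, (4) shows that $U$ and $V$ have the same law within each comparison group, so $\gamma=0$. Under LOU, $\bar{\mathbb E}[c_G\mid U,V]=c'\pi(U)$, so $\gamma=1$. In both cases the formula selects the correct estimand. $\blacksquare$

**Proof of Proposition 2.**

*Sufficiency.* The weights sum to one, and the condition in (ii) implies the one in (i). The proof of Theorem 1(i), which did not use overlap beyond defining $r$, covers DiD, CiC, and LOU. Under IFE, the rank condition gives $\mathbb E[Y(0)\mid G=g]=\beta_0+\beta'\mu_g$ with coefficients common to all groups, so $\tau_w=\mathrm{ATT}$.

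Under LU, let $P_g$ be the law of $\xi$ in group $g$. The signed measure $P_1-\sum_gw_gP_g$ has mass zero and induces the zero measure on $Z$. If it were nonzero, its normalized positive and negative parts would violate completeness. Integrating $\mathbb E[Y(0)\mid\xi]$ against $P_1=\sum_gw_gP_g$ gives $\tau_w=\mathrm{ATT}$.

*Necessity in (i).* For bounded Borel $q$ and vectors $\beta$ whose entries sum to zero, let $\ell_g(q,\beta)=\int q\,dF_g+\beta'\mu_g$. If $\ell_1=\sum_gw_g\ell_g$, then (1) holds and all entries of $\mu_1-\sum_gw_g\mu_g$ are equal. The last entry is zero by (1), so the stated condition holds. Thus, if the condition fails, the separation fact gives $(q,\beta)$ with $\ell_g(q,\beta)=0$ on $\bar{\mathcal G}$ and $\ell_1(q,\beta)\ne0$.

The structure $Y(0)=X+q(X)+e$, with $e$ an independent standard normal, satisfies LOU. Subtracting $\ell_1(q,\beta)$ from $Y(0)$ in the treated group changes the ATT but not the observed distribution. Afterwards, $\mathbb E[Y(0)\mid G]=\mathbb E[X-\beta'Z\mid G]$. The new structure satisfies IFE with
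$$\theta_t=0,\qquad\eta=X,\qquad\lambda=(Z_t-X)_{t<t^*-1},\qquad f_{t^*-1}=0,\qquad f_{t^*}=-(\beta_t)_{t<t^*-1},$$
and with the earlier $f_t$ equal to the coordinate vectors. The pre-treatment rows $(1,f_t')$ span the whole space, so the rank condition holds.

*Necessity in (ii).* The separation fact gives a bounded $q(Z)$ with mean zero in every comparison group and nonzero mean in the treated group. The structure $Y(0)=X+q(Z)+e$ satisfies LU with $\xi=Z$. Subtracting $\mathbb E[q(Z)\mid G=1]$ from $Y(0)$ in the treated group gives a DiD structure with the same observed distribution and a different ATT. $\blacksquare$

### A.2 Estimation and Inference Proofs

**Proof of Theorem 2.**

*Part (i).* With $\bar Y_g$ the sample mean in group $g$, let
$$\zeta=\max_g\sqrt{n_g}\,\max\big\{\|\hat F_g-F_g\|_\infty,\ |\bar Y_g-\mathbb E\bar Y_g|/L\big\}.$$
By the inequalities of Massart (1990) and Hoeffding, each of these $2(J+1)$ terms exceeds $z$ with probability at most $2e^{-2z^2}$. Hence $\mathrm P(\zeta>z_\alpha)\le\alpha$ and $\mathbb E\zeta^2\le C\log(J+1)$.

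The function $\phi$ in the proof of Theorem 1(i) is now $L$-Lipschitz, so integration by parts gives $|\tau_w-\mathrm{ATT}|\le L\delta(w)$. Simultaneously for all $w$, we have $|\hat\delta(w)-\delta(w)|\le\zeta N(w)$, and the sample analog of $\tau_w$ is within $L\zeta N(w)$ of $\tau_w$. Therefore
$$|\hat\tau-\mathrm{ATT}|\le L\{\hat\delta(\hat w)+2\zeta N(\hat w)\},\qquad\hat\delta(\hat w)+N(\hat w)\le(1+\zeta)\,\omega,$$
where the second bound compares $\hat w$ with a minimizer of $\delta+N$. All claims in (i) follow.

*Part (ii).* Let $q$ range over 1-Lipschitz functions on $[0,1]$ with $q(0)=0$, and let $t$ range over vectors with $|t_g|\le n_g^{-1/2}$. Integration by parts gives
$$\omega-n_1^{-1/2}=\min_w\max_{q,t}\Big\{\int q\,dF_1-\sum_{g\in\bar{\mathcal G}}w_g\Big(\int q\,dF_g-t_g\Big)\Big\}.$$
The objective is continuous and affine in each of $w$ and $(q,t)$, both domains are convex, and the second is compact. Sion's minimax theorem allows us to exchange the order. The infimum over $w$ is $-\infty$ unless $\int q\,dF_g-t_g$ takes a common value on $\bar{\mathcal G}$. Subtracting that value from a maximizer yields a 1-Lipschitz $q$ with
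$$\int q\,dF_1=\omega-n_1^{-1/2},\qquad\Big|\int q\,dF_g\Big|\le n_g^{-1/2}\quad(g\in\bar{\mathcal G}).$$
In particular, $|q|\le2$.

For $|a|\le1/12$, let $\nu_a$ have density $1+12a(e-\tfrac12)$ on $[0,1]$. Its mean is $\tfrac12+a$ and its density is at least $\tfrac12$, so $\mathrm{KL}(\nu_a,\nu_{\tilde a})\le\chi^2(\nu_a,\nu_{\tilde a})\le24(a-\tilde a)^2$. Put $\epsilon=1/(24\sqrt{J+1})$. Define two structures with $Y(0)=X+e$ and with $Y(1)$ independent of everything else:

| | Law of $e$ given $(Z,G=g)$ | Law of $Y(1)$ |
|---|---|---|
| LOU structure | $\nu_{\epsilon q(X)}$ | $\nu_0$ |
| DiD structure | $\nu_{\epsilon(q(X)-\int q\,dF_g)}$ | $\nu_{\epsilon/\sqrt{n_1}}$ |

Both satisfy Assumption 3, and their ATTs differ by $\epsilon\omega$. The Kullback–Leibler divergence between the laws of the observed samples is at most $24\epsilon^2(J+1)=1/24$. By Pinsker's inequality, their total variation distance is below $1/6$.

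The two mean absolute errors of any estimator therefore sum to at least $\tfrac56\epsilon\omega$. Any valid interval contains both ATTs with probability at least $1-2\alpha-\tfrac16\ge\tfrac13$ under either structure. These give the stated bounds. $\blacksquare$

**Verification of Assumption 4(i) for embedded curves.** Suppose that $\pi$ is one-to-one and $C^1$ with $\dot\pi\neq0$. By compactness, $|\pi(v)-\pi(u)|\ge\kappa_0|v-u|$ for some $\kappa_0>0$. Choose polynomials $s$ with $\|\dot s-\dot\pi\|_\infty\|\dot\pi\|_\infty\le\kappa_0^2/2$. The integral in Assumption 4(i) is then at least
$$\tfrac12|\pi(v)-\pi(u)|^2-\tfrac14\kappa_0^2(v-u)^2\ge\tfrac14\kappa_0^2(v-u)^2.\qquad\blacksquare$$

The next lemma uses the expansion of Chernoff and Savage (1958), with the error tracked as a function of $D$.

**Lemma 2.** *Let $(S_i,U_i,V_i)$, $i\le n$, be i.i.d., with $|S_i|\le1$ and with $U_i$ and $V_i$ each uniform on $[0,1]$. Let $D=\mathbb E(U-V)^2$. For $\phi\in C^2[0,1]$, put $M=\|\dot\phi\|_\infty+\|\ddot\phi\|_\infty$. Then, for a universal $C$,*
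$$\mathbb E\Big|\frac1n\sum_iS_i\{\phi(\hat U_i)-\phi(\hat V_i)\}-\mathbb E[S\{\phi(U)-\phi(V)\}]\Big|\le CM\Big(\sqrt{\frac Dn}+\frac1n\Big).$$

**Proof.** Both $\mathbb E(\hat U_i-U_i)^2$ and $\mathbb E(\hat V_i-V_i)^2$ are at most $2/n$. By Taylor's theorem, up to a remainder of mean absolute value at most $CM/n$, the sample average equals
$$\frac1n\sum_iS_i\{\phi(U_i)-\phi(V_i)\}+\frac1{n^2}\sum_{i,j}k_{ij},$$
where
$$k_{ij}=S_i\big[\dot\phi(U_i)(\mathbf 1\{U_j\le U_i\}-U_i)-\dot\phi(V_i)(\mathbf 1\{V_j\le V_i\}-V_i)\big].$$
The first average has variance at most $M^2D/n$.

For the second, $|k_{ij}|\le2M$. When $i\ne j$, the mean of $k_{ij}$ given unit $i$ is zero. Its mean given unit $j$ is the centered version of $A(U_j)-B(V_j)$, where
$$A(t)=\mathbb E[S\dot\phi(U)\mathbf 1\{U\ge t\}],\qquad B(t)=\mathbb E[S\dot\phi(V)\mathbf 1\{V\ge t\}].$$
By the Hoeffding decomposition, the double average has $L^2$ norm at most $n^{-1/2}\|A(U)-B(V)\|_2+CM/n$.

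Let $I$ be the closed interval between $U$ and $V$, and let $\chi(t)=\mathrm P(t\in I)$. The function $A$ is $M$-Lipschitz, and $|A(t)-B(t)|\le M\sqrt D+M\chi(t)$. For an independent copy $\tilde I$ of $I$,
$$\int_0^1\chi(t)^2dt=\mathbb E|I\cap\tilde I|\le2\,\mathbb E\big[|I|\,\mathbf 1\{|\tilde I|\le|I|,\ I\cap\tilde I\ne\emptyset\}\big]\le6D.$$
The last step holds because, on the indicated event, the uniform variable $\tilde U$ lies in an interval of length $3|I|$ determined by $I$. Hence $\|A(U)-B(V)\|_2\le CM\sqrt D$. $\blacksquare$

From here on, untreated units are labeled so that $U_1<\dots<U_n$, and $V_{(i)}$ are the order statistics of the $V_i$. Almost surely, $Y_i=Q(V_i)$ and $Y_{(i)}=Q(V_{(i)})$. Let $\Delta$ be the largest length of a block on the scale of $U$.

**Lemma 3.** *Along any sequence as in Theorem 3,*
$$\Delta=O_p(n^{-3/4}),\qquad\max_i|\hat r_i-r(U_i)|=o_p(1),\qquad\max_i|V_{(i)}-U_i|=O_p(n^{-1/2}).$$

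**Proof.** A block $I_l$ with $b_l$ units consists of $b_l$ uniform spacings, or $b_l+1$ for the last block. Represent the spacings as normalized independent exponential variables. Chernoff's bound and a union bound over at most $n$ blocks give $\max_l\big|n|I_l|/b_l-1\big|=o_p(1)$, since $b/\log n\to\infty$. This proves the first claim.

Given the untreated sample, the treated count in $I_l$ is binomial with mean $n_1\int_{I_l}r$. Since $r\le1+L$, these means are uniformly $O(b)$ with probability tending to one. Bernstein's inequality and a union bound show that all counts are within $o_p(b)$ of their means. The second claim now follows because $r$ is Lipschitz.

The third follows from the Dvoretzky–Kiefer–Wolfowitz inequality, on comparing both $U_i$ and $V_{(i)}$ with $i/n$. $\blacksquare$

**Proof of Theorem 3.** By passing to subsequences, we may assume that $a_n=a$ is constant and that either $nD\to\infty$ or $nD$ is bounded. Let $\Psi(v)=\int_0^vr\,dQ$.

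*Step 1: The estimator for the correct strategy.* Under LOU, set $m_0=m$ and $e_i=r(U_i)\{Y_i-m(U_i)\}$. Under CiC, set $m_0=Q$ and $e_i=\Psi(V_i)-\Psi(U_i)$. In both cases, $\mathrm{ATT}=\mathbb E[Y-m_0(U)\mid G=1]$. By construction of the weights, $n^{-1}\sum_i\hat r_im_0(U_i)$ is within $L\Delta=o_p(n^{-1/2})$ of the treated sample mean of $m_0(U)$.

Under LOU, condition on all values of $X$ in both samples. Then $n^{-1}\sum_i\{\hat r_i-r(U_i)\}\{Y_i-m(U_i)\}$ has mean zero and variance $o_p(1/n)$.

Under CiC, Lemma 3 gives, uniformly in $i$,
$$\hat r_i\{Y_{(i)}-Q(U_i)\}-\{\Psi(V_{(i)})-\Psi(U_i)\}=\int_{U_i}^{V_{(i)}}(\hat r_i-r)\,dQ=o_p(n^{-1/2}),$$
and $\sum_i\Psi(V_{(i)})=\sum_i\Psi(V_i)$. Thus, in both cases,
$$\hat\tau_a-\mathrm{ATT}=\frac1{n_1}\sum_{j\text{ treated}}\{Y_j-m_0(U_j)-\mathrm{ATT}\}-\frac1n\sum_ie_i+o_p(n^{-1/2}).$$
In their original order, the summands are independent, uniformly bounded, and centered. The treated summands have variance at least $1/L$. The Lindeberg central limit theorem therefore applies.

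For the standard error, $\hat m_a(x)-m_0(\bar F(x))$ is uniformly $o_p(1)$. Under LOU this follows from Hoeffding's inequality within blocks, a union bound, and $\Delta=o_p(1)$. Under CiC it follows from Lemma 3. That lemma also gives
$$\max_k\big|\hat\Psi(Y_{(k)})-\Psi(V_{(k)})+\Psi(V_{(1)})\big|\le L\max_l\sup_{v\in[V_{(l)},V_{(l+1)}]}|\hat r_l-r(v)|=o_p(1).$$
Hence $\max_i|\hat e_{a,i}-e_i|=o_p(1)$. By the law of large numbers, $\hat\sigma_a^2$ is ratio-consistent for the variance of the leading terms. So $(\hat\tau_a-\mathrm{ATT})/\hat\sigma_a\xrightarrow{d}\mathcal N(0,1)$, and $n\hat\sigma_a^2$ is bounded away from zero in probability.

*Step 2: The case $nD\to\infty$.* Let $\Lambda$ be the population version of $\hat\Lambda$. Apply Lemma 2 with $S=\mathbf 1\{G=g\}$ and $\phi(u)=u^k$, for which $M=k^2$. Summing over $g$ and $k$ gives
$$\hat\Lambda=\Lambda+O_p\big(\sqrt{D/n}\big).$$

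The average $n^{-1}\sum_i(U_i-V_i)^2$ has mean $D$ and variance at most $D/n=o(D^2)$. By the triangle inequality, its square root differs from $\hat D^{1/2}$ by $O_p(n^{-1/2})$. Hence $\hat D/D\xrightarrow{p}1$. The selection threshold is therefore $\{1+o_p(1)\}D^{3/4}n^{-1/4}$, which is of larger order than $\sqrt{D/n}$ and of smaller order than $D$.

Under CiC, $\Lambda=0$ by (4), so $\mathrm P(\hat a=\mathrm{CiC})\to1$. Under LOU,
$$\bar{\mathbb E}[s_G(U)-s_G(V)]=-\bar{\mathbb E}\int_U^V\pi(U)'\dot s(t)\,dt=\bar{\mathbb E}\int_U^V\{\pi(t)-\pi(U)\}'\dot s(t)\,dt\ge\kappa D.$$
The first equality uses LOU. The second holds because $U$ and $V$ have the same law, so that $\bar{\mathbb E}\int_U^V\pi(t)'\dot s(t)\,dt=0$. The inequality is Assumption 4(i). Since $s$ is a fixed vector of polynomials, the left side is at most a constant times $\Lambda$. Hence $\mathrm P(\hat a=\mathrm{LOU})\to1$. In both cases the theorem follows from Step 1.

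*Step 3: The case of bounded $nD$.* Let $\delta_i=|V_i-V_{(i)}|$. The rearrangement inequality gives $\sum_i(V_{(i)}-U_i)^2\le\sum_i(V_i-U_i)^2$, so
$$\sum_i\delta_i^2\le4\sum_i(V_i-U_i)^2=O_p(1).$$
By Lemma 3, $\eta_n=\max_i|\hat r_i-r(V_{(i)})|=o_p(1)$. Using $\sum_i\Psi(V_i)=\sum_i\Psi(V_{(i)})$ again,
$$|\hat\tau_{\rm CiC}-\hat\tau_{\rm LOU}|=\Big|\frac1n\sum_i\int_{V_{(i)}}^{V_i}(\hat r_i-r)\,dQ\Big|\le\frac Ln\sum_i(\eta_n\delta_i+L\delta_i^2)=o_p(n^{-1/2}),$$
where the last step uses the Cauchy–Schwarz inequality.

It remains to compare the standard errors. We have $n^{-1}\sum_i(Y_i-Y_{(i)})^2=o_p(1)$ and $\max_i\hat r_i=O_p(1)$. By Jensen's inequality within blocks, the mean square of $\hat m_{\rm LOU}-\hat m_{\rm CiC}$ is $o_p(1)$ in the untreated sample. The same holds in the treated sample, which weights each block by $\hat r_i$. Hence $\hat v_{\rm LOU}-\hat v_{\rm CiC}=o_p(1)$.

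Next, $|\hat e_{{\rm CiC},i}|\le(\max_l\hat r_l)|Y_i-Y_{(i)}|$. Also,
$$Y_i-\hat m_{\rm LOU}(X_i)=(Y_i-Y_{(i)})+\{Y_{(i)}-\hat m_{\rm CiC}(X_i)\}+\{\hat m_{\rm CiC}(X_i)-\hat m_{\rm LOU}(X_i)\},$$
and the middle term is uniformly $o_p(1)$ by Lemma 3. Both sets of residuals therefore have mean square $o_p(1)$, so $n(\hat\sigma_{\rm LOU}^2-\hat\sigma_{\rm CiC}^2)=o_p(1)$.

Whichever strategy is selected, $\hat\tau_{\hat a}-\hat\tau_a=o_p(n^{-1/2})$ and $\hat\sigma_{\hat a}/\hat\sigma_a\xrightarrow{p}1$. The theorem follows from Step 1. $\blacksquare$
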